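# Risk-aware Q-Learning without Saddle Points: Optimal Sample Complexity in Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

Abstract— **We study model-free learning of discounted Markov decision processes under a nested risk measure. Existing Q-learning methods need a special representation of the risk, such as a finite-dimensional saddle-point formula. We show that no such formula is needed. Take any law-invariant convex risk measure whose dual densities are bounded by $L$. One algorithm learns $\varepsilon$-optimal Q-values and an $\varepsilon$-optimal policy from a single trajectory, with polylogarithmic memory per state-action pair. For $\varepsilon\le(1-\gamma)^{-1/2}$ it needs $\tilde O(L(1-\gamma)^{-4}\varepsilon^{-2})$ sweeps of the state-action space. Up to logarithms, this is optimal over the class even among learners with unlimited memory. We also show that the class contains risk measures whose saddle-point approximations need $\Omega(\varepsilon^{-1/2})$ variables, and we extend the algorithm to unbounded densities.**

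## I. Introduction

Q-learning solves a Markov decision process (MDP) from observed transitions while storing only a few numbers per state-action pair. It relies on the linearity of the expectation in the transition law. A risk measure is not linear in that law, so one transition no longer gives an unbiased Bellman update. Huang and Haskell [1], [2] restored linearity for risk measures that are saddle values of an expected loss, by learning the saddle point at every pair. Their work raises two questions. Which risk measures can be learned without a model? How many extra samples does this cost?

We answer both for the law-invariant convex risk measures with bounded dual densities. All of them can be learned in memory nearly linear in the size of the Q-table, at the minimax sample complexity of the class (Theorem 1 and Proposition 1). The risk measure is used only as a black box on finitely supported laws. Approximating it by a saddle-point formula would need polynomially many variables per pair (Proposition 2).

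The algorithm rests on two observations. First, the risk may depend on the whole law of the next value, but fine details of that law can be estimated from few samples. The pairs can therefore take turns holding these details. Second, fresh estimation at every iteration loses a factor of the horizon, while variance reduction for the whole law takes too much memory. We apply variance reduction only to logarithmically many statistics, on a geometric grid around an upper quantile. The remaining noise is controlled by the variance under *every* dual density at once, and such errors do not accumulate over the horizon.

Law-invariant convex risk measures are suprema of penalized mixtures of conditional value-at-risk (CVaR) [4]–[6]. CVaR has a variational formula with one variable [7]. A spectral risk measure [8] with finitely many levels has one with finitely many variables [9]. The number of variables that such formulas require is studied as elicitation complexity [10].

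For risk-neutral MDPs, Q-learning goes back to [11]. The optimal model-based sample complexity was found in [12] by a total variance argument. Model-free methods attain it through variance reduction [13]–[16]. We borrow recentering and monotone updates from [13], [14], and part (e) of our proof is a nonlinear version of the argument of [12]. As in [15], *model-free* means memory linear in the number of pairs, up to logarithms.

Nested risk was brought to MDPs in [17]. Besides [1], [2], there are Q-learning methods for utility-based shortfall [18], measures built from finitely many quantiles [19], expectiles and CVaR [20], mini-batch risk mappings [21], and total-variation robustness [22]. Each uses the special form of its criterion. Model-based bounds are known for optimized certainty equivalents [23] and for CVaR [3]. For CVaR with tail mass $\tau\le1/2$, the bounds of [3] per pair are $\tilde O(\tau^{-2}(1-\gamma)^{-4}\varepsilon^{-2})$ from above and $\tilde\Omega(\tau^{-1}(1-\gamma)^{-4}\varepsilon^{-2})$ from below. Theorem 1 attains the lower one. We know of no earlier method that reaches this rate for general law-invariant convex risk measures in near-linear memory, even with a simulator.

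## II. Preliminaries

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ hides logarithmic factors.

### A. Risk measure

Random variables are bounded costs on an atomless probability space. We consider maps $\rho$ with the following properties.

(A1) Monotonicity: $X\le Y$ implies $\rho(X)\le\rho(Y)$.

(A2) Translation: $\rho(X+x)=\rho(X)+x$ for $x\in\mathbb R$, and $\rho(0)=0$.

(A3) Convexity: $\rho$ is a convex functional.

(A4) Law invariance: $\rho(X)$ depends only on the law of $X$.

Let $q_X(u)=\min\{x:\mathbb P(X>x)\le u\}$ be the decreasing quantile function, with $q_X(1)=\operatorname{ess\,inf}X$. A *spectrum* is a nonincreasing, left-continuous probability density $\xi$ on $(0,1]$. Put

$$M_\xi(X)=\int_0^1 q_X\,\xi\,du,\qquad V_\xi(X)=\int_0^1\big(q_X-M_\xi(X)\big)^2\xi\,du .$$

By [5, Section 4.5] and [6], properties (A1)–(A4) imply

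$$\rho(X)=\sup_{\xi\in\Xi}\{M_\xi(X)-\beta(\xi)\}\tag{1}$$

for a set $\Xi$ of spectra and a penalty $\beta:\Xi\to[0,\infty)$. If $\rho$ is *coherent*, that is, also positively homogeneous, one can take $\beta=0$. The *spectral* risk measures are the functionals $M_\xi$.

The *minimax* risk measures of [1] have the form

$$\min_{z\in\mathcal Z}\max_{y\in\mathcal Y}\mathbb E\,G(z,y,X).\tag{2}$$

Here $\mathcal Z\subset\mathbb R^p$ and $\mathcal Y$ are finite-dimensional compact convex sets, and each $G(\cdot,\cdot,x)$ is continuous, convex in $z$ and concave in $y$.

We will work with $U(\alpha)=\int_0^\alpha q_X\,du$ and $\Phi(t)=\mathbb E(X-t)_+$. They satisfy the identity behind the CVaR formula of [7]:

$$\alpha t+\Phi(t)-U(\alpha)=\int_0^\alpha(t-q_X)_+\,du+\int_\alpha^1(q_X-t)_+\,du.\tag{3}$$

### B. Risk-aware MDPs

An MDP has a finite state space $\mathcal S$, a finite set $\mathbb K$ of feasible state-action pairs, known costs $c$, an unknown transition law $P$, and a discount factor $\gamma<1$. Write $H=1/(1-\gamma)$. The optimal values solve

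$$Q^*(s,a)=c(s,a)+\gamma\rho\big(v^*(s')\big),\qquad v^*(s)=\min_aQ^*(s,a),\tag{4}$$

where $s'\sim P(\cdot|s,a)$. For a deterministic stationary policy $\pi$, define $Q^\pi$ and $v^\pi$ in the same way, with $v^\pi(s)=Q^\pi(s,\pi(s))$. By (A1) and (A2), these are fixed-point equations of $\gamma$-contractions, so their solutions are unique.

The learner sees each transition $(s,a,s')$ once. Given the past and the current pair, $s'$ has law $P(\cdot|s,a)$. The order of the pairs may depend on the past in any way and need not be under the learner's control. We cut the stream into consecutive *sweeps*, each ending as soon as it has contained every pair.

## III. The Multiscale Risk-aware Q-learning Algorithm

*Assumption 1:*

(i) Costs lie in $[0,1]$, and $\gamma\ge1/2$.

(ii) Almost surely, every pair occurs infinitely often.

(iii) There is a known integer $L\ge1$ such that, whenever $X$ takes values in an interval of length $4H$, the supremum in (1) may be restricted to spectra $\xi\le L$.

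Condition (iii) holds if $|\rho(X)-\rho(Y)|\le L\,\mathbb E|X-Y|$ for all $X,Y$. Indeed, applying (1) to $x\mathbf 1_A$ with $\mathbb P(A)=u$ and letting $x\to\infty$ gives $\int_0^u\xi\le Lu$. From now on, $\Xi$ contains only spectra bounded by $L$.

It is convenient to rescale. Replace $c$ by $(3/8+c/4)/H$ and $\rho(X)$ by $\rho(4HX)/(4H)$. This replaces every value or Q-value $x$ by $3/8+x/(4H)$. Costs now lie in $[0,1/H]$, all true values lie in $[3/8,5/8]$, and (iii) applies to intervals of length $1$. The algorithm and its analysis use these units. The accuracy $\varepsilon\in(0,H]$ remains in the original units.

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Let

$$\ell=\left\lceil\log_2\frac{2|\mathbb K|LH^2}{\varepsilon\delta}\right\rceil,\qquad k=\lceil C_0\ell\rceil .$$

The algorithm runs in epochs, each of which halves an error bound $\Delta$. An epoch uses

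$$N=\left\lceil\frac{C_0L\ell H^2}{\Delta^2}\right\rceil,\qquad n=\left\lceil C_0L\ell^3\Big(\frac H{\Delta^2}+H^2\Big)\right\rceil,\qquad h=\frac{\Delta}{2^{\lceil\log_2(64H)\rceil}} .$$

Let $n_j=\lceil n/2^j\rceil$, and let $J$ be the least positive integer with $2^J\ge\min\{|\mathcal S|,\sqrt n\}$.

**Algorithm 1** Multiscale risk-aware Q-learning

```
v := 1/2
for Δ = 1/8, 1/16, ..., ending with the first Δ ≤ ε/(2H) do
    v_ref := v − 2Δ;  v := v + 2Δ
    Step 1. Choose anchors and record reference summaries
    repeat ⌈4H⌉ times
        Step 2. Compute Q by calling Estimate(K, 0)
        Step 3. Update v and π
return Q (in the original units) and π

Estimate(B, j):
    for all pairs in B at once, record the level-j summary
        of the next n_j transitions from the pair
    if j < J: split B into halves B', B'' (sizes differing by at most 1);
              call Estimate(B', j+1), then Estimate(B'', j+1)
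    else:     compute Q(s,a) for each (s,a) in B by (5)–(7)
    erase the level-j summaries of B
```

We describe Steps 1 and 2 for one pair $(s,a)$, which we omit from the notation. Transitions that are not currently requested are ignored.

**Step 1.** Let the *anchor* $m$ be the $k$-th largest of $4Lk$ fresh observations of $v_{\rm ref}(s')$. Define nested grids

$$\mathcal G_j=\chi(2^{-j}\mathbb Z),\qquad\chi(y)=m+\Delta\operatorname{sgn}(y)\big(e^{|y|}-1\big).$$

The *summary* of a sample on $\mathcal G_j$ lists the number and the sum of the observations in each cell. It determines the sample mean of every function that is affine on each cell. Record the summary on $\mathcal G_0$ of $N$ fresh observations of $v_{\rm ref}(s')$, and keep it for the whole epoch. This step runs for all pairs at once.

**Step 2.** The level-$j$ summary is defined as follows.

- For $j=0$, it consists of the summaries of $v(s')$ and $v_{\rm ref}(s')$ on $\mathcal G_0$.
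- For $0<j<J$, it is the summary of $v(s')$ on $\mathcal G_j$.
- For $j=J$, it lists the observed values of $v(s')$ with their multiplicities.

For $t\in[0,1]$ and $j<J$, let $t_1<t_2$ be the first two points of $\mathcal G_j$ in $[t,\infty)$. Let $g_j^t(x)$ be $0$ for $x\le t_1$, equal to $x-t$ for $x\ge t_2$, and affine in between. Let $g_J^t(x)=(x-t)_+$. With $X=v(s')$, put

$$d_0^t=g_0^t(X)-g_0^t(v_{\rm ref}(s')),\qquad d_j^t=g_j^t(X)-g_{j-1}^t(X)\quad(1\le j\le J).$$

We estimate $\Phi(t)=\mathbb E(X-t)_+$ by a telescoping sum, as in multilevel Monte Carlo [24]:

$$\hat\Phi(t)=\hat{\mathbb E}_{\rm ref}\,g_0^t(v_{\rm ref}(s'))+\sum_{j=0}^J\hat{\mathbb E}_j\,d_j^t.\tag{5}$$

Here $\hat{\mathbb E}_{\rm ref}$ and $\hat{\mathbb E}_j$ average over the reference sample and the level-$j$ sample. The summaries determine (5) for all $t$. Next set

$$\hat U(\alpha)=\min_{t\in\mathcal T}\{\alpha t+\hat\Phi(t)\},\qquad\mathcal T=h\mathbb Z\cap[0,1].\tag{6}$$

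This function is concave and piecewise affine, with slopes in $[0,1]$. Its derivative on $[0,1]$ is therefore the decreasing quantile function of a finitely supported variable $\hat X$. Set

$$Q(s,a)=c(s,a)+\gamma\rho(\hat X),\quad\text{rounded up to a multiple of }h.\tag{7}$$

**Step 3.** At every state with $\min_aQ(s,a)<v(s)$, let $\pi(s)$ be a minimizing action and set $v(s)=\max\{v_{\rm ref}(s),\min_aQ(s,a)\}$. Leave the other states unchanged.

*Theorem 1:* Under Assumption 1, Algorithm 1 stops within

$$O\!\left(\frac{LH^4\ell^4}{\varepsilon^2}+LH^3\ell^5\right)$$

sweeps, and stores $O(|\mathbb K|\ell^2)$ integers of $O(\ell)$ bits between transitions. It accesses $\rho$ only through $O(|\mathbb K|H\ell)$ evaluations, each on a law with $O(|\mathcal S|\ell)$ atoms. With probability at least $1-\delta$, its output satisfies, in the original units,

$$\|Q-Q^*\|_\infty\le\varepsilon\qquad\text{and}\qquad\|v^\pi-v^*\|_\infty\le\varepsilon .$$

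*Proof:* **(a) Resources.** Within an epoch, Step 3 ensures

$$v_{\rm ref}\le v\le v_{\rm ref}+4\Delta.\tag{8}$$

Both functions stay within $2\Delta$ of the previous epoch's output, and the sum of $2\Delta$ over all epochs is at most $1/2$. The mesh $h$ is a power of two that halves with each epoch. Hence both functions take values in $\mathcal T$, and all stored counts, and all sums divided by $h$, are integers of $O(\ell)$ bits.

A level-$j$ summary has $O(2^j\ell)$ entries. For $j<J$ this is the number of cells that meet $[0,1]$. For $j=J$ it holds because $\min\{|\mathcal S|,n_J\}\le2^J$. At any time, at most one group of at most $\lceil|\mathbb K|/2^j\rceil$ pairs holds level-$j$ summaries. Since $2^J\le2|\mathcal S|\le2|\mathbb K|$, each level occupies $O(|\mathbb K|\ell)$ entries. There are $J+1=O(\ell)$ levels, and Step 1 needs $O(\ell)$ entries per pair. This proves the memory bound.

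The function $\hat\Phi$ is affine on each of $O(2^J\ell)$ intervals. The minimum in (6) is attained at the first or last point of $\mathcal T$ in one of them. So $\hat X$ has $O(|\mathcal S|\ell)$ atoms.

One execution of Step 2 lasts at most $\sum_{j\le J}2^j(n_j+1)=O(\ell n)$ sweeps, because $2^J\le2\sqrt n$. An epoch thus lasts $O(L\ell^4(H^2/\Delta^2+H^3))$ sweeps. There are $O(\ell)$ epochs, and the last has $\Delta\ge\varepsilon/(8H)$. Summation gives the stated numbers of sweeps and evaluations.

**(b) The good event.** Every sample is collected after a stopping time. Given the past at that time, it is i.i.d. with law $P(\cdot|s,a)$, and the functions averaged over it are already fixed. Over all epochs, iterations, pairs, levels and $t\in\mathcal T$, formula (5) involves $2^{O(\ell)}$ sample means. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ each of them satisfies

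$$|\hat{\mathbb E}f-\mathbb Ef|\le C\Big(\sqrt{\ell\,\mathbb Ef^2/n'}+\ell\|f\|_\infty/n'\Big),\tag{9}$$

where $n'$ is its sample size.

An anchor is distributed as $q_{v_{\rm ref}(s')}(\alpha_0)$, where $\alpha_0$ is the $k$-th smallest of $4Lk$ independent uniform variables. By Chernoff's bounds, $\alpha_0\in[1/(8L),1/(2L)]$ except with probability $2e^{-k/6}$. So with probability at least $1-\delta/2$, every anchor satisfies

$$m=q_{v_{\rm ref}(s')}(\alpha_0)\quad\text{for some }\alpha_0\in\Big[\frac1{8L},\frac1{2L}\Big].\tag{10}$$

We assume (9) and (10) from now on. The rest of the proof is deterministic.

**(c) Error of the integrated quantile function.** Fix an iteration and a pair. Write $X=v(s')$, $q=q_X$ and $w(x)=\Delta+|x-m|$. Note that $w\le2$ on $[0,1]$, and that

$$\chi'(y)=w(\chi(y)),\qquad\chi'(y')\le e^{|y-y'|}\chi'(y).$$

Adjacent cells of $\mathcal G_j$ therefore have length ratio at most $e$. It follows that $g_j^t$ is nondecreasing and $4$-Lipschitz.

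For $j<J$, the function $g_j^t$ differs from $(x-t)_+$ only when $t<x<t_2$. For such $x$ we have $\chi^{-1}(x)-\chi^{-1}(t)\le2^{1-j}$, so

$$x-t\le(e^{2^{1-j}}-1)\,w(x)\le7\cdot2^{-j}w(x).$$

Thus, for every $j\le J$,

$$0\le(x-t)_+-g_j^t(x)\le\min\{(x-t)_+,\,7\cdot2^{-j}w(x)\}.$$

By (8), we also have $0\le d_0^t\le\min\{(X-t)_+,16\Delta\}$. Consequently,

$$|d_j^t|\le\min\{(X-t)_+,\,16\cdot2^{-j}w(X)\}\qquad(0\le j\le J).\tag{11}$$

For $\alpha\in[0,1]$ put

$$W(\alpha)=\int_0^\alpha w(q(u))^2du,\qquad D=D(\alpha,t)=\int_\alpha^1(q(u)-t)_+\,du .$$

Square (11) and integrate over quantile levels. On $[0,\alpha]$ use the square of the second bound, and on $[\alpha,1]$ use the product of the two bounds. This gives

$$\mathbb E(d_j^t)^2\le C2^{-j}\big(W(\alpha)+D\big),\qquad\|d_j^t\|_\infty\le C2^{-j}.$$

Moreover $0\le g_0^t(v_{\rm ref}(s'))\le(X-t)_+\le1$, so the reference term has second moment at most $\alpha+D$.

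Insert these bounds in (9), use $n_j\ge2^{-j}n$, and sum over the $O(\ell)$ levels. Applying the arithmetic-geometric mean inequality to the terms that contain $\sqrt D$, we obtain

$$|\hat\Phi(t)-\Phi(t)|\le D(\alpha,t)+E(\alpha)\qquad(t\in\mathcal T,\ \alpha\in[0,1]),$$

where

$$E(\alpha)=C\left(\sqrt{\frac{\ell\alpha}N}+\frac\ell N+\sqrt{\frac{\ell^3W(\alpha)}n}+\frac{\ell^3}n\right).$$

By (3), $\alpha t+\Phi(t)\ge U(\alpha)+D(\alpha,t)$. Hence $\hat U(\alpha)\ge U(\alpha)-E(\alpha)$. At the point $t=q(\alpha)\in\mathcal T$, both integrals in (3) vanish. Hence $\hat U(\alpha)\le U(\alpha)+E(\alpha)$. Since $\int_0^\alpha q_{\hat X}=\hat U(\alpha)-\hat U(0)$ and $E(0)\le E(\alpha)$,

$$\Big|\int_0^\alpha(q_{\hat X}-q)\,du\Big|\le2E(\alpha)\qquad(0\le\alpha\le1).\tag{12}$$

**(d) One anchor serves all spectra.** Let $\lambda=\Delta/32$. We claim that

$$|M_\xi(\hat X)-M_\xi(X)|\le\lambda V_\xi(X)+\frac\lambda{2H}\qquad\text{for all }\xi\in\Xi.\tag{13}$$

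Write $\xi(u)=\nu([u,1])$ for a measure $\nu$ on $(0,1]$. Its mass is at most $L$, and Fubini's theorem gives

$$\int_0^1f\xi\,du=\int\Big(\int_0^\alpha f\,du\Big)\nu(d\alpha).$$

In particular $\int\alpha\,d\nu=1$, and so $\int\sqrt\alpha\,d\nu\le\sqrt L$.

Let $m'=q(\alpha_0)$. By (8) and (10), $|m'-m|\le4\Delta$. Put

$$W_\pm(\alpha)=\int_0^\alpha(q-m')_\pm^2\,du,\qquad A_\pm=\int W_\pm\,d\nu=\int_0^1(q-m')_\pm^2\,\xi\,du .$$

The variance $V=V_\xi(X)$ equals $\iint_{u<u'}(q(u)-q(u'))^2\xi(u)\xi(u')\,du\,du'$. Keep only the region $u<\alpha_0<u'$, where $q(u)\ge m'\ge q(u')$. This yields

$$V\ge A_+\int_{\alpha_0}^1\xi\,du+A_-\int_0^{\alpha_0}\xi\,du\ge\frac{A_+}2+\frac{\xi(\alpha_0)A_-}{8L}.$$

The function $W_-$ vanishes on $[0,\alpha_0]$, and $\nu([\alpha_0,1])=\xi(\alpha_0)$. The Cauchy–Schwarz inequality therefore gives

$$\int\sqrt{W_+}\,d\nu\le\sqrt{LA_+}\le\sqrt{2LV},\qquad\int\sqrt{W_-}\,d\nu\le\sqrt{\xi(\alpha_0)A_-}\le\sqrt{8LV}.$$

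By Minkowski's inequality, $\sqrt{W(\alpha)}\le5\Delta\sqrt\alpha+\sqrt{W_+(\alpha)}+\sqrt{W_-(\alpha)}$. Integrating (12) against $\nu$ now bounds the left side of (13) by

$$C\left(\sqrt{\frac{L\ell}N}+\frac{L\ell}N+\sqrt{\frac{L\ell^3(V+\Delta^2)}n}+\frac{L\ell^3}n\right)\le\frac{C\Delta}{\sqrt{C_0}}\left(\sqrt{\frac VH}+\frac1H\right).$$

Here $C$ does not depend on $C_0$. Since $2\sqrt{V/H}\le V+1/H$, a large $C_0$ gives (13).

**(e) Variance errors do not accumulate.** For $\theta=\pm\lambda$ define

$$\rho_\theta(X)=\sup_{\xi\in\Xi}\{M_\xi(X)+\theta V_\xi(X)-\beta(\xi)\}.$$

By (1), (13) and $h\le\lambda/(2H)$,

$$c+\gamma\rho_{-\lambda}(v(s'))-\frac\lambda H\le Q(s,a)\le c+\gamma\rho_\lambda(v(s'))+\frac\lambda H.\tag{14}$$

The functional $\rho_\theta$ commutes with translations. It is also monotone among variables whose range has length at most $1$. Indeed, the derivative of $M_\xi+\theta V_\xi$ at such a quantile function $q$, in a direction $f\ge0$, is $\int f\,(1+2\theta(q-M_\xi))\,\xi\,du\ge0$.

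Let $\psi_-(x)=x-\lambda x^2$ and $\psi_+(x)=x+2\lambda x^2$. Both are increasing on $[0,1]$. We claim that for $Y$ with values in $[3/8,5/8]$,

$$\rho_\lambda(\psi_-(Y))\le\psi_-(\rho(Y)),\qquad\rho_{-\lambda}(\psi_+(Y))\ge\psi_+(\rho(Y)).\tag{15}$$

Fix $\xi$, and write $M$, $V$, $\beta$ for $M_\xi(Y)$, $V_\xi(Y)$, $\beta(\xi)$.

For the first inequality, note that $M_\xi(\psi_-(Y))=\psi_-(M)-\lambda V$. Also $V_\xi(\psi_-(Y))\le V$, since $\psi_-$ is $1$-Lipschitz on $[0,1]$. So the term indexed by $\xi$ is at most $\psi_-(M)-\beta$. This is at most $\psi_-(\rho(Y))$, because

$$\psi_-(M)-\psi_-(\rho(Y))\le(M-\rho(Y))_+\le\beta .$$

For the second inequality, $M_\xi(\psi_+(Y))=\psi_+(M)+2\lambda V$ and $V_\xi(\psi_+(Y))\le(1+4\lambda)^2V\le2V$. So the term indexed by $\xi$ is at least $M-\beta+2\lambda M^2$. When $M\ge\beta$, this is at least $\psi_+(M-\beta)$. Letting $M-\beta$ tend to $\rho(Y)>0$ proves (15).

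Let $(v^\circ,Q^\circ)$ be either $(v^*,Q^*)$ or $(v^\pi,Q^\pi)$ for any policy $\pi$. Put $x=\rho(v^\circ(s'))$, so that $Q^\circ(s,a)=c+\gamma x$. Then $|Q^\circ(s,a)-x|\le1/H$, and hence $|Q^\circ(s,a)^2-\gamma x^2|\le3/H$. Combining this with (14), (15) and the monotonicity of $\rho_{\pm\lambda}$ gives, for every real $b$,

$$v\le\psi_-(v^\circ)+b\ \Longrightarrow\ Q\le\psi_-(Q^\circ)+\gamma b+4\lambda/H,\tag{16}$$

$$v\ge\psi_+(v^\circ)-b\ \Longrightarrow\ Q\ge\psi_+(Q^\circ)-\gamma b-7\lambda/H.\tag{17}$$

**(f) An epoch halves the error.** Suppose that $\|v-v^*\|_\infty\le\Delta$ on entering an epoch. This is true for the first epoch. After initialization,

$$v_{\rm ref}\le v^*-\Delta,\qquad v^*+\Delta\le v\le v^*+3\Delta .$$

By (17) and induction, $v\ge\psi_+(v^*)-7\lambda$ and $Q\ge\psi_+(Q^*)-7\lambda$ throughout the epoch. In particular $Q\ge Q^*-\Delta/4$, so the clipping at $v_{\rm ref}$ in Step 3 is never active.

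Initially $v\le\psi_-(v^*)+4\Delta$. Applying (16) $\lceil4H\rceil$ times shows that the final $Q$ and $v$ exceed $Q^*$ and $v^*$ by at most

$$4e^{-4}\Delta+4\lambda\le\Delta/5 .$$

Both final errors are therefore below $\Delta/2$, which continues the induction over epochs.

It remains to treat the policy. Let $\bar v$ and $\pi$ be the final values and policy of the epoch, and let $b=\max_s\{\psi_+(v^\pi(s))-\bar v(s)\}$. Every state was updated during the epoch, since $\bar v<v^*+\Delta$. So $\bar v(s)$ equals an entry $Q(s,\pi(s))$ computed from some iterate $v\ge\bar v\ge\psi_+(v^\pi)-b$.

By (17), $b\le\gamma b+7\lambda/H$, that is, $b\le7\lambda$. Therefore

$$v^*\le v^\pi\le\bar v+7\lambda\le v^*+\Delta/2 .$$

In the last epoch, an error of $\Delta/2$ corresponds to $2H\Delta\le\varepsilon$ in the original units. ■

With a simulator, a sweep consists of $|\mathbb K|$ samples. The exploration condition of [1] gives every pair conditional probability at least some $\mu>0$ at each step. Under that condition, each sweep takes $\tilde O(1/\mu)$ steps with high probability. The trajectory length is then $\tilde O(LH^4/(\mu\varepsilon^2))$ for all $\varepsilon\le\sqrt H$.

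## IV. Examples

*Minimax risk measures.* Suppose a convex risk measure has the form (2), with $G$ being $L$-Lipschitz in its last argument. Then it is $L$-Lipschitz for $\mathbb E|X-Y|$, so Theorem 1 applies. The bounds do not depend on the dimensions or diameters of $\mathcal Z$ and $\mathcal Y$, or on any stability of the saddle point. Up to rounding, the examples of [1] have:

- $L=1/\tau$ for CVaR with tail mass $\tau$;
- $L$ equal to the Lipschitz constant of the utility for an optimized certainty equivalent;
- $L=2$ for absolute semi-deviation;
- $L=1/\tau$ for a finite Kusuoka representation with smallest tail mass $\tau$, however many levels it has.

*Infinitely many levels.* Theorem 1 covers every spectral risk measure with a bounded spectrum, for example $\xi(u)\propto e^{-u}$. It also covers every penalized supremum of uniformly bounded spectra. Such measures need not have the form (2), as Section V shows.

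*Unbounded spectra.* For a coherent $\rho$, let $\varphi(u)=\rho(\mathbf 1_A)$, where $\mathbb P(A)=u$. The next result covers the mean upper semi-deviation of order $r$ and the spectrum $\xi(u)=u^{1/r-1}/r$. For both, $\varphi(u)$ has order $u^{1/r}$.

*Theorem 2:* Let $\rho$ be coherent and law invariant, with $\varphi(u)\le Ku^{1/r}$ for fixed $K$ and $r\ge2$. Under Assumption 1(i)–(ii), run Algorithm 1 with $L=1$ in Step 1 and with suitable $N=n=\tilde O((H/\Delta)^r)$. It has the accuracy guarantee of Theorem 1, uses $\tilde O(|\mathbb K|)$ bits, and stops within $\tilde O(H(H^2/\varepsilon)^r)$ sweeps.

*Proof:* Take $\beta=0$ and the unrestricted set $\Xi$ in (1). The bound $\xi\le L$ was used only in part (d), so it suffices to prove (13).

Let $\eta=\ell^3/n\le1$. The left side of (12) is always at most $\alpha$. Since $W(\alpha)\le4\alpha$, for $\alpha\ge\eta$ it is also at most

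$$C\sqrt{\alpha\eta}\le C\alpha^{1-1/r}\eta^{1/r}.$$

Integrate against $\nu$, using $u\,\xi(u)\le\int_0^u\xi\le\varphi(u)$. The range $(0,\eta]$ contributes at most $\int_0^\eta\xi\le K\eta^{1/r}$. Each dyadic range $[u,2u]$ above $\eta$ has $\nu$-mass at most $Ku^{1/r-1}$, so it contributes at most $CK\eta^{1/r}$. The total is at most $CK\eta^{1/r}\log(2/\eta)$. This is below $\lambda/(2H)$ for some $n=\tilde O((H/\Delta)^r)$. ■

## V. Lower Bounds

We first compare Theorems 1 and 2 with learners that have unlimited memory. Part (i) adapts the two-point construction of [3]. All quantities in this section are in the original units.

*Proposition 1:* Let $\gamma\ge1/2$. Suppose a learner, given $T$ samples per pair, estimates $Q^*$ within $\varepsilon$ with probability at least $2/3$ on every two-state MDP with costs in $[0,1]$.

(i) Let $\rho=M_\xi$, where $\xi\ge b>0$ on $(0,\tau]$ and $\xi=0$ on $(\tau,1]$ for some $\tau<1$. If $\varepsilon\le b\tau H/8$, then

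$$T\ge\frac{\tau(1-\tau)b^2H^4}{288\,\varepsilon^2}.$$

(ii) Let $\rho$ be coherent with $\varphi(u)\ge u^{1/r}/K$. If $\varepsilon\le H/(8K)$, then $T\ge\frac13\big(H^2/(8K\varepsilon)\big)^r$.

*Proof:* (i) Let a state of cost $1$ return to itself with probability $\theta$, and otherwise move to an absorbing state of cost $0$. Its value is $1/(1-\gamma\int_0^\theta\xi)$. This equals $H$ for $\theta=\tau$. For $\theta=\tau-x$ with $x=4\varepsilon/(\gamma bH^2)\le\tau$, it is at most $H/(1+4\varepsilon/H)<H-2\varepsilon$.

The learner distinguishes these two cases, so their sample laws have total variation distance at least $1/3$. The relative entropy per sample is at most $x^2/(\tau(1-\tau))$. Pinsker's inequality gives $Tx^2/(\tau(1-\tau))\ge2/9$, which implies the claim.

(ii) Let a state of cost $0$ move with probability $u$ to an absorbing state of cost $1$, and otherwise stay. Its value is $Hy/(1+y)$, where $y=\gamma H\varphi(u)$. This is $0$ for $u=0$, and it exceeds $2\varepsilon$ for $u=(8K\varepsilon/H^2)^r$. The two sample laws are at distance at most $Tu$, so $Tu\ge1/3$. ■

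For CVaR with $\tau=1/L\le1/2$, part (i) gives $T\ge LH^4/(576\varepsilon^2)$. Theorem 1 is therefore optimal in $L$, $H$ and $\varepsilon$ together, up to logarithms, for $\varepsilon\le\min\{\sqrt H,H/8\}$. By [3], the factor $|\mathbb K|$ in the total sample count is also necessary for policy learning. Part (ii) shows that Theorem 2 has the optimal exponent of $\varepsilon$.

We next show that the form (2) cannot reach this class with few variables. The idea of restricting attention to laws that share an optimizer comes from elicitation theory [10].

*Proposition 2:* Suppose $\xi(u)-\xi(u')\ge\kappa(u'-u)$ for all $u<u'$ in an interval $I$, where $\kappa>0$. Let $R$ be any functional of the form (2) with $p\ge1$ primal variables. Then there is a finitely supported $X$ with values in $[0,H]$ such that

$$|R(X)-M_\xi(X)|\ge\frac{\kappa|I|^2H}{32(2p+1)^2}.$$

*Proof:* Consider laws on the points $x_i=iH/(2p)$, $0\le i\le2p$. Describe them by the tail probabilities $S_i=\mathbb P(X>x_i)$ for $i<2p$. Then

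$$M_\xi=\frac H{2p}\sum_{i<2p}g(S_i),\qquad g(u)=\int_0^u\xi .$$

Let $P_0$ be the law whose tail probabilities divide $I$ into $2p+1$ equal parts. It charges every $x_i$. Let $(z,y)$ be a saddle point of (2) for $P_0$.

Extend each function $G(\cdot,y,x_i)$ by $+\infty$ outside $\mathcal Z$. These convex functions have the same domain, so the subdifferential sum rule applies. It gives subgradients $\sigma_i\in\mathbb R^p$ at $z$ with $\sum_iP_0(x_i)\sigma_i=0$. For any law $P$ with $\sum_iP(x_i)\sigma_i=0$, the point $z$ also minimizes $\mathbb E_PG(\cdot,y,X)$. Hence

$$R(P)\ge\mathbb E_PG(z,y,X),\tag{18}$$

with equality at $P_0$.

Perturb the tail probabilities of $P_0$ by $\pm f$, where $f\in[-b,b]^{2p}$ and $b=|I|/(2(2p+1))$. This gives two laws $P_\pm$ whose tail probabilities stay in $I$. Both satisfy (18) if $f$ obeys $p$ homogeneous linear equations. Choose $f$ to be a vertex of the resulting polytope. At least $p$ of its coordinates then equal $\pm b$.

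By (18), $\frac12(R(P_+)+R(P_-))\ge R(P_0)$. Strong concavity of $g$ on $I$ gives

$$\tfrac12\big(M_\xi(P_+)+M_\xi(P_-)\big)\le M_\xi(P_0)-\kappa Hb^2/4 .$$

So $|R-M_\xi|\ge\kappa Hb^2/8$ at one of the three laws. ■

For a concrete case, take $\xi(u)=(3-4u)\mathbf 1_{\{u\le1/2\}}$. This risk measure has no representation (2), and approximating it within $\varepsilon$ on $[0,H]$ takes $\Omega(\sqrt{H/\varepsilon})$ primal variables. Algorithm 1 learns it with polylogarithmic memory per pair, at a rate that Proposition 1 shows to be optimal for this particular measure.

## VI. Conclusion

Risk-aware Q-learning does not need a saddle-point representation. Every law-invariant convex risk measure with bounded dual densities can be learned from one trajectory, in near-linear memory, at the minimax sample complexity of that class. The same algorithm attains the optimal exponent of $\varepsilon$ for coherent measures with power-law spectra.

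Three questions remain open:

- Our optimality statement concerns the class and the measures in Proposition 1(i). Some members, such as the expectation, admit a smaller power of $H$, and Algorithm 1 does not adapt to them.
- Theorem 1 is not shown to be optimal for $\varepsilon>\sqrt H$.
- A factor $H$ separates Theorem 2 from Proposition 1(ii).
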